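\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\PL}{\mathcal P_{\mathrm{LS}}}
\newcommand{\PP}{\mathcal P_{\mathrm{P}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\eps}{\varepsilon}

\title{Provable Subexponential Density Estimation via Representation Learning: Log-Sobolev Suffices and Poincar\'e Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz score and an isoperimetric inequality are the standard hypotheses for sampling a high-dimensional distribution efficiently. It has not been known whether they also allow the distribution to be learned from fewer than exponentially many samples. We show that the answer depends on which inequality is assumed. At fixed condition number, densities on $\R^d$ that satisfy a log-Sobolev inequality can be learned to total variation error $\eps$ from $d^{O(\sqrt d/\eps)}$ samples, with no convexity assumption, and the exponent is optimal for $d^{-1/4}\le\eps\le\eps_0$. Under a Poincar\'e inequality, $\exp(\Omega(d/\log^3d))$ samples are necessary at constant accuracy and constant condition number. The upper bound transfers a representation from a coarse model of the target to a finer one. The lower bound realizes an expander with nearly exponentially many vertices as a smooth density on Euclidean space.
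\end{abstract}

\section{Introduction}

Score-based samplers generate data by following the gradient of a log-density. Their analysis beyond log-concavity usually assumes that this gradient is Lipschitz and that the density satisfies a log-Sobolev or a Poincar\'e inequality \cite{vw,celsz,llt}. Either inequality gives polynomial-time sampling once the score is known.

In generative modeling the density must first be learned, and the available guarantees are much weaker. For sub-Gaussian densities with Lipschitz score, the known rates have exponents of order $1/d$ \cite{wwy,cheng}, so they need exponentially many samples. Log-concavity alone does not remove this cost \cite{kdr}. This leaves a basic question:
\begin{center}
\textit{Do the assumptions that make a distribution easy to sample\\ also make it learnable from subexponentially many samples?}
\end{center}

\begin{table}[ht]
\centering
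\begin{tabular}{l|c|c}
\toprule
Class & Logarithm of the sample complexity & Reference\\
\midrule
Log-concave & $\Omega(d)$ & \cite{kdr}\\
Lipschitz score, log-Sobolev & $\Theta(\sqrt d\log d)$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
Lipschitz score, Poincar\'e & $\Omega(d/\log^3d)$ and $O(d)$ & Theorem \ref{thm:poincare}\\
\bottomrule
\end{tabular}
\caption{Learning in total variation at small fixed error and large fixed condition number.}
\end{table}

We answer the question for both inequalities. Our starting point is the analysis of transfer learning for conditional diffusion models by Cheng, Xie, Zhang and Zhang \cite{cheng}. They show that a Lipschitz initial score stays regular along the forward process. This lets them control the effect of an imperfect pre-trained representation, and split the cost of learning between the representation and a head fitted on top of it. We apply this plan to a single distribution, with coarser approximations of the target in the role of source tasks. Our contributions are the following.
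\begin{itemize}[leftmargin=1em]
\item In Section \ref{sec:lsi}, we determine the sample complexity under a log-Sobolev inequality up to the constant in the exponent. Regularity of the noised score gives an exact Lipschitz denoiser (Lemma \ref{lem:denoiser}), and each coarse model supplies a small representation in which the next denoiser can be described (Lemma \ref{lem:rep}). The power $\sqrt d$ is the same for every fixed condition number, however nonconvex the potential.
\item In Section \ref{sec:poincare}, we show that a Poincar\'e inequality leaves the sample complexity at $\exp(d^{1-o(1)})$. The proof constructs a smooth measure with a constant spectral gap whose bulk splits into $\exp(d^{1-o(1)})$ separated cells (Proposition \ref{prop:expander}).
\end{itemize}

\subsection{Related Works}

\paragraph{Density and Score Estimation}
Wibisono, Wu and Yang \cite{wwy} find the rate $n^{-2/(d+4)}$, up to logarithms, for Lipschitz scores in fixed dimension, and ask for lower bounds in which $d$ grows with $n$. Log-concave densities are treated in \cite{dks,kdr}. Koehler, Heckett and Risteski \cite{khr} relate isoperimetry to the efficiency of score matching within a given model class. The preprint \cite{easier} separates the cost of learning a law from that of learning its score as the intrinsic dimension grows. We know of no earlier subexponential guarantee in total variation for the log-Sobolev class, and no separation of the two classes in sample complexity.

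\paragraph{Low-Frequency Approximation}
The exponent $\sqrt d$ appears in learning convex sets under a known Gaussian measure \cite{kos}. Bizeul and Klartag \cite{bk} estimate the entropy of Lipschitz functions under log-concave measures through polynomial approximation. We use eigenfunctions in place of polynomials. Counting them by hypercontractivity and a Harnack inequality follows Wang \cite{wang} and E.~Milman \cite{milman}. Our main difficulty is that the eigenfunctions depend on the unknown measure. Gatmiry, Kelner and Lee \cite{gkl} also use a coarse model to choose the features for a finer one, in the case of Gaussian mixtures.

\paragraph{Sampling and Isoperimetry}
Our denoiser is a short piece of the heat flow map of Kim and Milman \cite{km}, and we analyze its iteration as in the proximal sampler \cite{ccsw}. Zou and Wang \cite{zw} show that sampling has the same query exponent under strong log-concavity, a log-Sobolev inequality, and a Poincar\'e inequality with a warm start. Learning therefore behaves differently from sampling. Our counterexample builds on the observation of Khot and Naor \cite{kn} that the cube modulo a code of large dual distance has a large spectral gap.

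\section{Preliminaries and Problem Setup}

\paragraph{Notations}
We identify a density with its measure. Let $\gamma_t=\mathcal N(0,tI)$ and $\gamma=\gamma_1$. Write $W_2$ for the Wasserstein distance and
\[
\cE_p(f)=\int|\nabla f|^2\,dp,\qquad \FI(q\|p)=\int|\nabla\log q-\nabla\log p|^2\,dq .
\]
Thus $\FI$ is the population score matching error. A cover of a set always consists of members of that set. The letters $C,c$ denote positive absolute constants that may change between lines.

\subsection{Smoothness and Isoperimetry}

Let $d\ge2$ and $L\ge1$, and let $q$ be a positive density on $\R^d$.
\begin{asp}[Lipschitz score]\label{asp:lip}
The map $\nabla\log q$ is $L$-Lipschitz.
\end{asp}
\begin{asp}[Log-Sobolev inequality]\label{asp:lsi}
$\mathrm{Ent}_q(f^2)\le2\cE_q(f)$ for all locally Lipschitz $f$.
\end{asp}
\begin{asp}[Poincar\'e inequality]\label{asp:pi}
$\mathrm{Var}_q(f)\le\cE_q(f)$ for all locally Lipschitz $f$.
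\end{asp}
Assumptions \ref{asp:lip} and \ref{asp:lsi} define the class $\PL(d,L)$. Assumptions \ref{asp:lip} and \ref{asp:pi} define the larger class $\PP(d,L)$. The isoperimetric constants have been scaled to one, so $L$ is the condition number.

\subsection{Learning via a Pre-Trained Representation}

Let $n^*(\mathcal P,\eps)$ be the least $n$ for which some estimator, given $n$ independent samples from any $q\in\mathcal P$, has $\TV(\widehat q,q)\le\eps$ with probability at least $2/3$. Subtracting the first sample from the others leaves a mean of norm at most $4\sqrt d$ with probability at least $15/16$. Let $\mathcal P^0$ consist of the members of $\PL(d,L)$ with such a mean.

Our estimator selects from a finite list built in two phases. The \emph{pre-training} phase lists coarse models $p$, one of which has moderate score matching error. The \emph{fine-tuning} phase freezes the low eigenfunctions of the Langevin generator of $p$, and approximates $\sqrt{q/p}$ by a linear head on these features.

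\section{Statistical Guarantees under a Log-Sobolev Inequality}\label{sec:lsi}

All proofs for this section are in Appendix \ref{app:lsi}.

\subsection{Lipschitz Denoisers and Small Representations}

The first lemma uses the short-time argument behind Lemma 3.1 of \cite{cheng}, which in turn draws on \cite{cll}: at small noise the posterior is strongly log-concave even if $q$ is not.

\begin{lemma}\label{lem:denoiser}
Let $q\in\PL(d,L)$ and $h=1/(2L)$. There is a $\sqrt2$-Lipschitz map $T_q$ that pushes $q*\gamma_h$ to $q$. Set $\mathsf R_q\mu=(T_q)_\#(\mu*\gamma_h)$ and $J=1+\lceil4L\log(128L)\rceil$. Then every $\mu$ with finite second moment satisfies
\[
W_2(\mathsf R_q^J\mu,q)\le W_2(\mu,q)/8 .
\]
\end{lemma}

\begin{lemma}\label{lem:rep}
Let $p\in\PL(N,L)$ and $k\ge1$. There is a subspace $E\subset L^2(p)$ of dimension at most $(CL(1+N/k))^k$ such that $\mathrm{dist}(f,E)^2\le\cE_p(f)/k$ for every locally Lipschitz $f\in L^2(p)$.
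\end{lemma}

\subsection{Upper Bound: Subexponential Learning}

We bound the complexity of each phase separately.

\begin{prop}[Fine-tuning phase]\label{prop:fine}
Let $p\in\PL(d,L)$, $\eps\in(0,1)$ and $k=1+4\Lambda/\eps^2$. Any family of positive $C^1$ densities $q$ with $\FI(q\|p)\le\Lambda$ has an $\eps$-cover $\mathcal F_p$ in total variation with
\[
\log|\mathcal F_p|\le(CL(1+d/k))^k\log(12/\eps).
\]
\end{prop}

\begin{prop}[Pre-training phase]\label{prop:pre}
For $0<r\le\sqrt d$ there is $\mathcal H\subset\mathcal P^0$ such that every $q\in\mathcal P^0$ has $\min_{p\in\mathcal H}\FI(q\|p)\le9L^2r^2$, and
\[
\log|\mathcal H|\le\exp\Big((2L)^{CL}\,\frac d{r^2}\log d\Big).
\]
\end{prop}

The two exponents are of order $r^2/\eps^2$ and $d/r^2$. They balance at $r^2=\eps\sqrt d$.

\begin{thm}\label{thm:upper}
For all $d\ge2$, $L\ge1$ and $\eps\in(0,1)$,
\[
\log n^*(\PL(d,L),\eps)\le(2L)^{CL}\,\frac{\sqrt d}{\eps}\log d .
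\]
\end{thm}

\paragraph{Removing Convexity}
Without convexity, every denoising step can expand distances. Iterating $\mathsf R_q$ until it mixes would give a Lipschitz bound of $d^{O(L)}$, which is too large for Lemma \ref{lem:rep} to be useful. We run only $J$ steps and then replace the result by a nearby member of the class. This restores the log-Sobolev constant, so the expansion never compounds across scales.

\subsection{Lower Bound: Optimality of the Exponent}

\begin{thm}\label{thm:lower}
There are absolute constants $\eps_0,d_0>0$ such that for $L\ge2$, $d\ge d_0$ and $d^{-1/4}\le\eps\le\eps_0$,
\[
\log n^*(\PL(d,L),\eps)\ge c\,\frac{\sqrt d}{\eps}\log d .
\]
\end{thm}

\section{Nearly Exponential Complexity under a Poincar\'e Inequality}\label{sec:poincare}

Under a Poincar\'e inequality, small representations need not exist.

\begin{prop}\label{prop:expander}
For every large $m$ divisible by $6$ there is a positive density $\mu$, in dimension at most $Cm\log^3m$, with $C$-Lipschitz score and $\mathrm{Var}_\mu\le C\cE_\mu$, that has the following property. For some even $N\ge2^{m/2}$, there are $[0,1]$-valued functions $\Xi_1,\dots,\Xi_N$ with disjoint compact supports and $C$-Lipschitz gradients. They have the same law under $\mu$, and $\mu(\Xi_v=1)\ge1/(2N)$.
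\end{prop}

The mass of each cell can be adjusted independently without harming smoothness or the spectral gap. A learner must therefore see a constant fraction of the cells.

\begin{thm}\label{thm:poincare}
There are absolute constants $L_0,\eps_0,d_0>0$ such that for $L\ge L_0$, $\eps\le\eps_0$ and $d\ge d_0$,
\[
\frac{c\,d}{\log^3d}\le\log n^*(\PP(d,L),\eps)\le\frac{CLd}{\eps^2}.
\]
\end{thm}

The proofs are in Appendix \ref{app:poincare}.

\paragraph{How the Construction Works}
Take $m$ double wells, each storing a bit that flips at rate $1/m$. Their product has $2^m$ cells but a gap of only $1/m$. We make the axis of each well depend on three points of a projective space, chosen according to a sparse parity-check graph. Moving one of these points around a noncontractible loop reverses the adjacent axes, and in high dimension this motion is fast. The only parities of the bits that survive it are the codewords. Every nonzero codeword involves $\Omega(m)$ bits, so it too decorrelates at a constant rate.

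\section{Conclusion and Discussion}

For densities with Lipschitz score, at large fixed condition number and small fixed error, the sample complexity is $\exp(d^{1/2+o(1)})$ under a log-Sobolev inequality and $\exp(d^{1-o(1)})$ under a Poincar\'e inequality.

Three limitations remain. First, our estimator searches a doubly exponential list, so the upper bound is statistical and not computational. Second, the factor $(2L)^{CL}$ is $d^{o(1)}$ only for $L=o(\log d/\log\log d)$, and we do not know whether it can be made polynomial. Third, Theorem \ref{thm:poincare} leaves a factor $\log^3d$ and requires a large constant $L_0$.

\appendix

\section{Proofs in Section \ref{sec:lsi}}\label{app:lsi}

\subsection{Preliminaries}

Let $p\in\PL(N,L)$, and let $P_t$ be the semigroup generated by $\mathcal L=\Delta+\nabla\log p\cdot\nabla$. We use the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
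\item The log-Sobolev inequality tensorizes. It implies $W_2(\mu,p)^2\le2\KL(\mu\|p)$, and $\|P_tg\|_a\le\|g\|_2$ for $a=1+e^{2t}$. If $p$ is centered, it gives $\int e^{\langle v,x\rangle}dp\le e^{|v|^2/2}$ and hence $\int e^{|x|^2/4}dp\le2^{N/2}$. See \cite{bgl}.
\item $\KL(\mu*\gamma_h\|p*\gamma_h)\le\KL(\mu\|p)/(1+h)$. This is the forward step in \cite{ccsw}.
\item Wang's Harnack inequality \cite{wang,wangbook}: for $a>1$,
\[
|P_tg(x)|^a\le P_t|g|^a(y)\exp\Big(\frac{aL|x-y|^2}{2(a-1)(1-e^{-2Lt})}\Big).
\]
\item If one of $M$ given densities is within $\eps$ of $q$ in total variation, then $C\log(2M)/\eps^2$ samples suffice to select one within $4\eps$ with probability $0.9$ \cite{dl}.
\item Fano's inequality: if $\mathcal P$ contains $M\ge C$ densities with pairwise $\TV>2\eps$ and pairwise $\KL\le B$, then $n^*(\mathcal P,\eps)\ge c\log(M)/B$.
\item Let $(A_x)_{x\in S}$ be affine functions indexed by $S\subset\R^d$, with $A_x(z)-A_y(z)\le\frac M2(|z-x|^2+|z-y|^2)$ for all $x,y\in S$ and $z\in\R^d$. Then some function with $M$-Lipschitz gradient has tangent $A_x$ at every $x\in S$ \cite{legruyer}.
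\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:denoiser}]
Write $q_t=q*\gamma_t$. For $0<t\le h$, the posterior of $X\sim q$ given $X+\sqrt tZ$ has a potential with Hessian between $(1/t-L)I$ and $(1/t+L)I$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, its covariance $\Sigma$ lies between $\frac t{1+tL}I$ and $\frac t{1-tL}I$. Since $\nabla^2\log q_t=\Sigma/t^2-I/t$, we get
\[
\|\nabla^2\log q_t\|\le\frac L{1-tL}.
\]
The field $-\frac12\nabla\log q_t$ is thus uniformly Lipschitz. It is continuous up to $t=0$, because $\nabla\log q_t$ is the posterior mean of $\nabla\log q(X)$. By the continuity equation its flow carries $q$ to $q_h$. Let $T_q$ be the inverse flow. Its Lipschitz constant is at most $\exp(\frac12\int_0^h\frac{L\,dt}{1-tL})=\sqrt2$.

Convexity of KL along an optimal coupling gives $\KL(\mu*\gamma_h\|q_h)\le W_2(\mu,q)^2/(2h)$. Applying $T_q$ does not increase KL. Using (F2) for the remaining steps and then (F1),
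\[
W_2(\mathsf R_q^J\mu,q)^2\le2L(1+h)^{-(J-1)}W_2(\mu,q)^2\le W_2(\mu,q)^2/64.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Let $E$ be the spectral subspace of $-\mathcal L$ for $[0,k]$. The approximation bound is the spectral theorem. To bound the dimension, center $p$ and put $a=32L(1+N/k)$.

A unit vector $f\in E$ equals $P_{1/L}g$ with $g\in E$ and $\|g\|_2\le e^k$. Inverting the semigroup on $E$ once more and using hypercontractivity gives $\|g\|_a\le e^ka^{k/2}$. At $t=1/L$, the exponent in (F3) is at most $2L|x-y|^2$. Integrate (F3) over $\{|y|^2\le2N\}$, which has $p$-measure at least $1/2$. This yields
\[
f(x)^2\le2e^{2k}a^k\exp\big((8L|x|^2+16LN)/a\big).
\]
For orthonormal $f_1,\dots,f_M\in E$, the sum $\sum_if_i(x)^2$ is the supremum of $f(x)^2$ over unit vectors in their span, so it obeys the same bound. We have $16LN/a\le k/2$. By (F1) and Jensen's inequality, $\int e^{8L|x|^2/a}dp\le2^{k/2}$. Integrating gives $M\le(Ca)^k$.
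\end{proof}

\begin{lemma}\label{lem:maps}
Let $\pi\in\PL(N,L)$ with $N\ge d$, and let $\delta\in(0,1]$. Any family of $\Gamma$-Lipschitz maps $\R^N\to\R^d$ of $L^2(\pi)$ norm at most $40\Gamma\sqrt d$ has a $\delta\Gamma\sqrt d$-cover in $L^2(\pi)$ of log-cardinality at most $\exp(C\delta^{-2}\log(LN))$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:rep} to each coordinate with $k=16/\delta^2$. Every map is then within $\delta\Gamma\sqrt d/4$ of its projection on $E^d$. The projections lie in a ball that has a net of this same radius with $(C/\delta)^{d\dim E}$ points. For each net point, keep one map within $\delta\Gamma\sqrt d/2$ of it, if there is one.
\end{proof}

\subsection{Proofs of the Upper Bound}

\begin{proof}[Proof of Proposition \ref{prop:fine}]
The function $f_q=\sqrt{q/p}$ is a unit vector of $L^2(p)$ with $\cE_p(f_q)=\FI(q\|p)/4$. By Lemma \ref{lem:rep}, it is within $\eps/4$ of the unit ball of $E$. That ball has an $\eps/4$-net with $(12/\eps)^{\dim E}$ points. For each net point, keep one $q$ with $f_q$ within $\eps/2$ of it, if there is one. The result is an $\eps$-cover, since $\TV(q,q')\le\|f_q-f_{q'}\|_{L^2(p)}$.
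\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pre}]
Members of $\mathcal P^0$ have root second moment at most $5\sqrt d$. For $p\in\mathcal P^0$ put $\mathcal B(p,s)=\{q\in\mathcal P^0:W_2(p,q)\le s\}$, so that $\mathcal B(p,10\sqrt d)=\mathcal P^0$.

\textbf{Step 1. A tree of denoisers.} Fix $p$ and $s\in[r,10\sqrt d]$. Set $\Gamma=2^{(J+1)/2}$ and $\eta=s/(24\Gamma)$. We build a tree of measures of depth $J$ with root $p$. The children of a node $\nu$ are the measures $T_\#(\nu*\gamma_h)$, where $T$ runs over an $\eta$-cover of $\{T_q:q\in\mathcal B(p,s)\}$ in $L^2(\nu*\gamma_h)$.

To count the children, let $\pi=p\otimes\gamma^{\otimes J}\in\PL((J+1)d,L)$. The path from the root expresses $\nu*\gamma_h$ as $F_\#\pi$ for a map $F$ that depends only on the node. One step of noising and denoising changes a squared Lipschitz bound $\ell^2$ to $2(\ell^2+h)\le2\ell^2+1$. Hence every $T_q\circ F$ is $\Gamma$-Lipschitz.

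The operator $\mathsf R_q$ is $\sqrt2$-Lipschitz in $W_2$ and fixes $q$. One step therefore changes a root second moment $\sigma$ to at most $\sqrt2\sigma+13\sqrt d$, which gives $\|T_q\circ F\|_{L^2(\pi)}\le40\Gamma\sqrt d$. Lemma \ref{lem:maps} now applies with $\delta=s/(24\Gamma^2\sqrt d)$. Since composition with $F$ is an isometry from $L^2(\nu*\gamma_h)$ into $L^2(\pi)$, we can choose the covers so that
\begin{equation}\label{eq:children}
\log(\text{number of children})\le\exp\big((2L)^{CL}(d/r^2)\log d\big).
\end{equation}

\textbf{Step 2. Halving the radius.} Given $q\in\mathcal B(p,s)$, descend the tree, always choosing a map within $\eta$ of $T_q$. Let $\nu_j$ be the nodes visited and $e_j=W_2(\nu_j,\mathsf R_q^jp)$. Then $e_0=0$ and $e_{j+1}\le\eta+\sqrt2e_j$, so $e_J\le3\Gamma\eta=s/8$. Lemma \ref{lem:denoiser} gives $W_2(\nu_J,q)\le s/4$.

For each leaf, keep one member of $\mathcal B(p,s)$ within $s/4$ of it, if there is one. This is an $s/2$-cover of $\mathcal B(p,s)$, and its elements can serve as new roots. After at most $\log_2(20\sqrt d/r)$ rounds we have an $r$-cover of $\mathcal P^0$ in $W_2$.

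\textbf{Step 3. Covering the scores.} Let $p$ belong to this cover. For $q\in\mathcal P^0$, the identity $\E_q\nabla\log q=0$ gives $|\nabla\log q(x)|\le L(|x|+5\sqrt d)$. Apply Lemma \ref{lem:maps} with $\pi=p$, $\Gamma=L$ and $\delta=r/\sqrt d$ to the scores of $\mathcal B(p,r)$. Put the densities of the resulting $Lr$-cover into $\mathcal H$.

If $q'$ represents $q$, then $v=\nabla\log q-\nabla\log q'$ is $2L$-Lipschitz, and
\[
\FI(q\|q')^{1/2}=\|v\|_{L^2(q)}\le\|v\|_{L^2(p)}+2LW_2(p,q)\le3Lr .
\]
Finally, $\log|\mathcal H|$ is at most a sum of $1+J\log_2(20\sqrt d/r)$ terms bounded as in \eqref{eq:children}. Increasing $C$ absorbs this factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $r^2=\eps\sqrt d$ in Proposition \ref{prop:pre}. Apply Proposition \ref{prop:fine} around every $p\in\mathcal H$, with $k=1+36L^2\sqrt d/\eps$. The union of the sets $\mathcal F_p$ is an $\eps$-cover of $\mathcal P^0$ of log-cardinality at most
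\[
\log|\mathcal H|+\max_p\log|\mathcal F_p|\le\exp\big((2L)^{CL}\eps^{-1}\sqrt d\log d\big).
\]
Center with the first sample, apply (F4) to the others, and replace $\eps$ by $\eps/4$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\vartheta$ be a small absolute constant and $\alpha\in[d^{-1/4},1]$. Put $k=\vartheta\sqrt d/\alpha$ and $a=k/d$. Let $G_j$ be independent standard Gaussian tensors of order $j$, and define
\[
\zeta(x)=\sum_{j\ge0}w_j(\sqrt a|x|)\,\big\langle G_j,(x/|x|)^{\otimes j}\big\rangle,\qquad w_j(t)=\frac{e^{-t^2/2}t^j}{\sqrt{j!}} .
\]
This is a smooth stationary Gaussian field with covariance $e^{-a|x-y|^2/2}$.

\textbf{Step 1. Flat points.} Let $A_x$ be the tangent of $\zeta$ at $x$. Call $x$ \emph{flat} if $|\zeta(x)|\le C_0\sqrt d$, $|\nabla\zeta(x)|\le C_0\sqrt k$, and
\[
|\zeta(y)-A_x(y)|\le C_0a\sqrt d\,|y-x|^2\quad\text{for all }y .
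\]
We claim that for a large absolute $C_0$, each point is flat with probability at least $1-e^{-d}$. By stationarity, take $x=0$.

Unit vectors satisfy $|u^{\otimes j}-v^{\otimes j}|^2\le j|u-v|^2$. The Sudakov--Fernique inequality, Gaussian concentration and a union bound then give $\sup_{|u|=1}|\langle G_j,u^{\otimes j}\rangle|\le C\sqrt{(j+1)d}$ for all $j$, with the stated probability. On this event the first two conditions hold. The remainder at $t=\sqrt a|y|$ is at most
\[
C\sqrt d\Big[(1-e^{-t^2/2})(1+t)+\sum_{j\ge2}\sqrt j\,w_j(t)\Big]\le C\sqrt d\,t^2 .
\]
The last inequality is clear for $t\le1$. For $t\ge1$, use Cauchy--Schwarz with weights $(1+j/t^2)^2$, noting that $w_j(t)^2$ is the Poisson law of mean $t^2$.

\textbf{Step 2. The densities.} Call $\zeta$ \emph{typical} if its non-flat set has $\gamma$-measure at most $10e^{-d}$ and $\int e^{|\zeta|}d\gamma\le30$. By Markov's inequality this has probability at least $0.8$.

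For typical $\zeta$, (F6) gives a function $\xi$ with $2C_0\vartheta$-Lipschitz gradient that agrees with $\alpha\zeta$ to first order on the flat set. Put $q_\zeta=e^\xi\gamma/Z$. For small $\vartheta$ its potential has Hessian between $\frac23I$ and $\frac43I$. By the Bakry--\'Emery criterion, one common rescaling places all the $q_\zeta$ in $\PL(d,2)$.

Expanding around a flat point of norm at most $2\sqrt d$ gives $|\xi(x)|\le C\vartheta(d+|x|^2)$ for large $d$. By Cauchy--Schwarz, the non-flat set contributes at most $(10e^{-d})^{1/2}e^{C\vartheta d}\le1$ to $Z$. Hence $c\le Z\le31$. Each $q_\zeta$ has second moment $O(d)$, so all pairwise KL divergences are at most $Cd$.

\textbf{Step 3. Packing.} The functional
\[
\mathcal D(u)=\iint\min\{|u(x)-u(y)|,1\}\,d\gamma(x)\,d\gamma(y)
\]
is $2$-Lipschitz on $L^2(\gamma)$. Condition on the $G_j$ with $j<k/4$. The remaining field has a covariance $Q$ with $|Q(x,y)|\le|\cos\angle(x,y)|^{k/4}$, and $Q(x,x)\ge1/2$ when $|x|^2\ge d/2$. Its increments therefore have variance at least $1/2$ for at least half of all pairs. So $\mathcal D(\zeta-u)$ has conditional mean at least an absolute constant $2c_2$, for every fixed $u$.

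The covariance operator on $L^2(\gamma)$ has norm at most its Hilbert--Schmidt norm. Since $k\le d^{3/4}$, this is at most
\[
\big(\E|\cos\angle(x,y)|^{k/2}\big)^{1/2}\le(Ck/d)^{k/8}\le d^{-k/40}.
\]
Gaussian concentration gives $\Pr(\mathcal D(\zeta-u)\le c_2)\le\exp(-cd^{k/40})$. A greedy choice then yields at least $0.8\exp(cd^{k/40})$ typical fields with pairwise $\mathcal D(\zeta-\zeta')>c_2$.

\textbf{Step 4. Separation.} For such a pair, let $S$ be the set where both fields are flat and bounded by $B$ in absolute value. For a large absolute $B$, typicality gives $\gamma(S^c)\le c_2/4$. On $S$, both densities are at least $c\gamma$. Thus $|q_\zeta-q_{\zeta'}|\ge c\alpha|\zeta-\zeta'-t|\,\gamma$ on $S$, where $t=\alpha^{-1}\log(Z/Z')$. Also
\[
c_2<\mathcal D(\zeta-\zeta')\le2\gamma(S^c)+2\int_S|\zeta-\zeta'-t|\,d\gamma .
\]
It follows that $\TV(q_\zeta,q_{\zeta'})\ge3c_1\alpha$ for an absolute $c_1\le1$. Take $\alpha=\eps/c_1$. Then (F5) gives $n^*\ge cd^{k/40-1}$.
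\end{proof}

\section{Proofs in Section \ref{sec:poincare}}\label{app:poincare}

Put $b=\lceil\log^3m\rceil$. We construct $\mu\propto e^{-U}$ with Hessian bound $O(b)$ and spectral gap $\Omega(b)$. Dilating by $\sqrt b$ then gives Proposition \ref{prop:expander}. Derivatives are measured in operator norm, and $o(\cdot)$ refers to $m\to\infty$.

\subsection{The Construction}

\paragraph{The code.}
By \cite{gallager}, there is a bipartite graph with $m$ bits of degree $3$ and $m/2$ checks of degree $6$ with the following property. Every nonempty set of bits that meets each check an even number of times has at least $cm$ elements. We write $i\sim j$ when bit $i$ is adjacent to check $j$.

\paragraph{The projective space.}
Let $D=C_*b$ for a large absolute integer $C_*$. There is a linear map $S_2:\R^{b\times b}\to\R^D$ that preserves the Frobenius norm within a factor $2$ on matrices of rank at most two \cite{cp}. There is also a linear map $S_3:(\R^b)^{\otimes3}\to\R^D$ that does so on rank-one tensors. Indeed, a Gaussian map nearly preserves the norms of all triples from a constant-radius net of the sphere, and multilinearity extends this to all triples.

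For $\theta\in S^{b-1}$ put $\Phi(\theta)=S_2(\theta\theta^\top)$. The image $M$ is an embedded projective space in the ball of radius $2$. If $\theta'=\theta\cos t+v\sin t$ with a unit vector $v\perp\theta$, then
\[
\theta'\theta'^\top-\theta\theta^\top=\sin t\cos t\,(\theta v^\top+v\theta^\top)+\sin^2t\,(vv^\top-\theta\theta^\top).
\]
So $\Phi(\theta')-\Phi(\theta)$ has squared norm at least $\frac12\sin^2t$, and lies within $2\sqrt2\sin^2t$ of the tangent space. Federer's criterion \cite[Theorem 4.18]{federer} says that the reach is at least $\varrho$ if every chord $z$ lies within $|z|^2/(2\varrho)$ of the tangent space at its starting point. Hence $M$ has reach at least $1/12$.

Let $\rho=1/250$ and $r(y)=\mathrm{dist}(y,M)$. If $r(y)<9\rho$, then $y=\Phi(\theta)+w$ with $w$ normal and $|w|=r(y)$, and $\theta=\theta(y)$ is unique up to sign. In these coordinates
\[
dy=\mathcal J(y)\,d\theta\,dw,\qquad\mathcal J=\frac{\det(G-H_w)}{\sqrt{\det G}},
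\]
where $G=d\Phi^\top d\Phi\succeq I/2$ and $H_w=\langle w,\nabla^2\Phi\rangle$ are forms on $\theta^\perp$, and $\|H_w\|\le6|w|<1/4$.

The equation that defines $\theta(y)$ is polynomial with bounded multilinear coefficients, and its linearization is $-(G-H_w)$. By implicit differentiation, the first two derivatives of $\theta(y)$ are bounded by absolute constants. In particular $\|\nabla^2r\|\le C/r$. The matrices $G$ and $G-H_w$ have bounded inverses and bounded derivatives, and each derivative of a log-determinant is a trace. So $\log\mathcal J$ and its first two derivatives are $O(b)$.

\paragraph{The double well.}
Let $a^2=\log(120m)$, and define
\[
\phi(\xi)=\begin{cases}a^2-\xi^2/2,&|\xi|\le a,\\(|\xi|-2a)^2/2,&|\xi|\ge a,\end{cases}\qquad\psi(\xi)=\phi(\xi)-\xi^2/2 .
\]
Then $\psi$ is even, $|\psi'|\le2a$ and $|\psi''|\le2$. The law $\nu\propto e^{-\phi}$ satisfies $\nu([-2,2])\le4e^{2-a^2}\le1/(4m)$.

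\paragraph{The potential.}
Give each check a variable $y_j\in\R^D$ and each bit a variable $x_i\in\R^D$. The total dimension is $3mD/2$. Write $r_j=r(y_j)$ and $\theta_j=\theta(y_j)$. If the three checks $j_1,j_2,j_3$ adjacent to $i$ have $r_j<9\rho$, put
\[
\ell_i=\frac{S_3(\theta_{j_1}\otimes\theta_{j_2}\otimes\theta_{j_3})}{|S_3(\theta_{j_1}\otimes\theta_{j_2}\otimes\theta_{j_3})|},\qquad\xi_i=\sqrt b\,\langle x_i,\ell_i\rangle .
\]
Changing the sign of $\theta_j$ changes the sign of $\xi_i$ exactly for $i\sim j$. Thus $\psi(\xi_i)$ is well defined.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix $y_*\in M$ and $R=10\sqrt{C_*}$. Let $g(0)=0$ and $g'(t)=\min\{t,(8\rho-t)_+\}$. Define
\begin{align*}
u(y)&=g(r(y))+\frac\tau2\big(1-\chi(r(y)/\rho)\big)|y-y_*|^2,\\
U&=\sum_j\Big[Kb\,u(y_j)+\chi(r_j/\rho)\log\mathcal J(y_j)\Big]+\sum_i\Big[\frac b2|x_i|^2+\psi(\xi_i)\,\chi(|x_i|/R)\prod_{j\sim i}\chi(r_j/\rho)\Big].
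\end{align*}
A product is read as zero where one of its cutoffs vanishes. We choose the absolute constant $\tau$ small, then the absolute constant $K$ large, and then let $m\to\infty$. The function $u$ is a trough around $M$, surrounded by a plateau that slopes toward $y_*$.

Each term containing $\psi$ has value and gradient $O(a\sqrt b)=o(b)$ and Hessian $O(b)$, with constants independent of $\tau$ and $K$. The Hessian of $u$ is bounded. Each variable occurs in boundedly many terms, so $\nabla U$ is $O(Kb)$-Lipschitz.

Call $\Omega=\{r_j<\rho\ \forall j,\ |x_i|<R\ \forall i\}$ the \emph{core}.

\subsection{Proof of the Poincar\'e Inequality}

\begin{lemma}[Outside the core]\label{lem:outside}
Let $\mathcal A$ be one of the events $\{r_j>\rho/2\}$ or $\{|x_i|>R/2\}$. Then $\mu(\mathcal A)\le e^{-b}$, and every bounded Lipschitz $f$ that vanishes off $\mathcal A$ satisfies $\cE_\mu(f)\ge b\int f^2d\mu$.
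\end{lemma}

\begin{proof}
Condition on all the other variables. The density of $y_j$ is proportional to $e^{-Kbu+O(b)}$. We have $u\le|y-y_*|^2$ everywhere, and $u\ge c_\tau(1+|y-y_*|^2)$ on $\{r>\rho/2\}$. Comparing Gaussian integrals bounds the conditional probability by $c_\tau^{-D/2}e^{-c_\tau Kb+O(b)}$, which is at most $e^{-b}$ for large $K$. The density of $x_i$ is within a factor $e^{o(b)}$ of $\gamma_{1/b}$, and $R/2=5\sqrt{D/b}$. A Gaussian tail bound handles this case.

For the energy bound we apply Lemma \ref{lem:hardy} in the remaining variable. In each of the following regions, $|\Delta s|$ and $\|\nabla^2s\|_F^2$ are $O(b)$.
\begin{enumerate}[label=(\roman*)]
\item On $\{\rho/4<r<8\rho\}$ take $s=r$. Then
\[
Q=Kb\,(g'(r)+O(\tau))+O(b),\qquad\partial_eQ=Kb\,(g''(r)+O(\tau))+O(b).
\]
For $r<4\rho$ we get $Q\ge b$ and $\partial_eQ\le2Kb$. For $r>4\rho$ we get $\partial_eQ\le-Kb/2$.
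\item On $\{r>(8-\tau)\rho\}$ take $s=|y-y_*|\ge7\rho$. Here $|\nabla(g\circ r)|\le\tau\rho$. So $Q\ge6K\tau\rho b-O(b)\ge b$, and $\partial_eQ=O(Kb)$.
\item On $\{|x_i|>R/4\}$ take $s=|x_i|$. Then $Q\ge bs-D/s-o(b)\ge b$, and $\partial_eQ=O(b)$.
\end{enumerate}
In every case $Q^2/4-\partial_eQ/2\ge2b$ for large $m$. Case (iii) proves the claim for $x_i$.

For $y_j$, we use the standard localization identity: if $\sum_v\omega_v^2=1$, then
\begin{equation}\label{eq:ims}
\sum_v\cE_\mu(\omega_vf)=\cE_\mu(f)+\int f^2\sum_v|\nabla\omega_v|^2\,d\mu .
\end{equation}
Take two functions of $r_j$ that change only within the overlap of (i) and (ii). Their gradients are $O(1/\tau)$, so $\cE_\mu(f)\ge(2b-O(1))\int f^2d\mu$. A cutoff at infinity removes the compact support requirement of Lemma \ref{lem:hardy}.
\end{proof}

\begin{lemma}[Inside the core]\label{lem:inside}
Every Lipschitz $f$ that vanishes off $\Omega$ satisfies
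\[
\cE_\mu(f)\ge cb\Big(\int f^2d\mu-2\Big(\int f\,d\mu\Big)^2\Big).
\]
Moreover, $\mu(\Omega\cap\{\min_i|\xi_i|\le2\})\le1/4+o(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A product model.} Draw independently $\theta_j$ uniform on $S^{b-1}$, $z_j\sim\gamma_{1/(Kb)}$, $\xi_i\sim\nu$ and $z_i'\sim\gamma_{1/b}$. Let $\Pi_\theta$ be the projection on the normal space of $M$ at $\Phi(\theta)$. Set
\[
y_j=\Phi(\theta_j)+\Pi_{\theta_j}z_j,\qquad x_i=\frac{\xi_i}{\sqrt b}\,\ell_i+(I-\ell_i\ell_i^\top)z_i',
\]
with $\ell_i$ computed from the drawn $\theta_j$. Let $\mathcal G$ be the event that all $|\Pi_{\theta_j}z_j|<\rho$ and all $|x_i|<R$. For large $K$ it has probability $1-o(1)$.

On $\Omega$ all the cutoffs $\chi$ equal one, and the terms $\log\mathcal J$ cancel the Jacobian of the normal coordinates. So the law of $(y,x)$ given $\mathcal G$ is exactly $\mu(\cdot\mid\Omega)$. Lemma \ref{lem:outside} gives $\mu(\Omega)=1-o(1)$. The last claim of the lemma now follows from $\nu([-2,2])\le1/(4m)$.

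\textbf{Step 2. Comparing energies.} Let $F=f(y,x)\mathbf 1_{\mathcal G}$. It is locally Lipschitz because $f$ vanishes on $\partial\Omega$. Define
\[
\bar\cE(F)=\E\Big[\sum_j\big(|\nabla_{\theta_j}F|^2+|\nabla_{z_j}F|^2\big)+\sum_i\big(b|\partial_{\xi_i}F|^2+|\nabla_{z_i'}F|^2\big)\Big].
\]
On $\mathcal G$, each of the last three kinds of terms is at most $|\nabla_{y_j}f|^2$ or $|\nabla_{x_i}f|^2$. The first kind satisfies
\[
|\nabla_{\theta_j}F|\le C(1+|z_j|)|\nabla_{y_j}f|+C\sum_{i\sim j}(1+|z_i'|)|\nabla_{x_i}f| .
\]
The components of $z_j$ and $z_i'$ that enter $(y,x)$ are bounded on $\mathcal G$. Given $(\theta,y,x)$, the discarded components are Gaussian with second moment at most one. Since the graph has bounded degree, $\bar\cE(F)\le C\cE_\mu(f)$.

\textbf{Step 3. Parity decomposition.} Write $F=\sum_{S,T}F_{S,T}$. Here $F_{S,T}$ is odd in $\xi_i$ for $i\in S$, odd in $\theta_j$ for $j\in T$, and even in the other $\xi_i$ and $\theta_j$. The sum is orthogonal both in $L^2$ and for $\bar\cE$.

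The function $F$ is unchanged when $\theta_j$ and all $\xi_i$ with $i\sim j$ change sign together. So $F_{S,T}=0$ unless $T$ is the set of checks that $S$ meets an odd number of times. There are three cases.
\begin{itemize}
\item If $T\ne\emptyset$, the spectral gap of the sphere gives $\bar\cE(F_{S,T})\ge(b-1)\E F_{S,T}^2$.
\item If $T=\emptyset$ and $S\ne\emptyset$, then $|S|\ge cm$. By Lemma \ref{lem:well}, each $i\in S$ contributes at least $(cb/m)\E F_{S,T}^2$, for a total of $cb\,\E F_{S,T}^2$.
\item If $S=T=\emptyset$, we tensorize the Poincar\'e inequalities for the spheres, the Gaussians and the laws of $|\xi_i|$ (Lemma \ref{lem:well}). This gives $\bar\cE(F_{\emptyset,\emptyset})\ge cb\,\mathrm{Var}(F_{\emptyset,\emptyset})$.
\end{itemize}
Hence $\bar\cE(F)\ge cb\,\mathrm{Var}(F)$, and Steps 1 and 2 finish the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
For large $m$, $\cE_\mu(f)\ge cb\,\mathrm{Var}_\mu(f)$ for all locally Lipschitz $f$.
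\end{lemma}

\begin{proof}
By approximation we may take $f$ bounded and Lipschitz with mean zero. Let $(s_v)_{v\ne0}$ list the functions $(r_j-\rho/2)_+$ and $(|x_i|-R/2)_+$. Put
\[
s_0=\min\Big\{\min_j(\rho-r_j)_+,\ \min_i(R-|x_i|)_+\Big\}.
\]
These are at most $2m$ functions. Each is $1$-Lipschitz, and their maximum is at least $\rho/4$.

Set $\lambda=\log m$ and $\omega_v=s_v^\lambda/(\sum_{v'}s_{v'}^{2\lambda})^{1/2}$. By H\"older's inequality,
\[
\sum_v|\nabla\omega_v|^2\le\lambda^2\,\frac{\sum_vs_v^{2\lambda-2}}{\sum_vs_v^{2\lambda}}\le\frac{\lambda^2(2m)^{1/\lambda}}{\max_vs_v^2}\le C\log^2m=o(b).
\]
Apply Lemma \ref{lem:outside} to $\omega_vf$ for $v\ne0$, and Lemma \ref{lem:inside} to $\omega_0f$. We have $\omega_0=1$ outside a set of measure $2me^{-b}=o(1)$, so $(\int\omega_0f\,d\mu)^2=o(1)\int f^2d\mu$. Identity \eqref{eq:ims} now gives $\cE_\mu(f)\ge(c-o(1))\,b\int f^2d\mu$.
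\end{proof}

\subsection{Proofs of the Sample Complexity Bounds}

\begin{proof}[Proof of Proposition \ref{prop:expander}]
It remains to construct the functions $\Xi_v$. On $\Omega$ put
\[
\Theta=\sum_i(2-|\xi_i|)_+^2+b\sum_j(r_j-\rho/2)_+^2+b\sum_i(|x_i|-R/2)_+^2,\qquad\Xi=\chi(2\Theta),
\]
and let $\Xi=0$ elsewhere. The set $\{\Theta\le1\}$ is a compact subset of $\Omega$ on which all $|\xi_i|\ge1$. On this set, each summand has Hessian $O(b)$ and squared gradient at most $Cb$ times its value. Bounded degree gives $\|\nabla^2\Theta\|\le Cb$ and $|\nabla\Theta|^2\le Cb\Theta$. So $\nabla\Xi$ is $Cb$-Lipschitz. Lemmas \ref{lem:outside} and \ref{lem:inside} give $\mu(\Theta=0)\ge1/2$.

On $\{\Theta\le1\}$, the vector $(\operatorname{sign}\xi_i)_i$ is well defined modulo the group of sign changes generated by the $m/2$ checks. Call its coset the \emph{label}. The label is locally constant. The number $N$ of cosets is a power of two and is at least $2^{m/2}$. Let $\Xi_v$ equal $\Xi$ where the label is $v$, and zero elsewhere.

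The reflections $x_i\mapsto-x_i$ preserve $\mu$ and $\Theta$, and they act transitively on the labels. The $\Xi_v$ therefore have the same law, and $\mu(\Xi_v=1)\ge1/(2N)$. Dilate by $\sqrt b$ and use Lemma \ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poincare}]
Choose $m\ge cd/\log^3d$ so that Proposition \ref{prop:expander} gives a measure in dimension at most $d$. Add independent Gaussian coordinates to reach dimension $d$. For $S\subset[N]$ with $|S|=N/2$, let
\[
\mu_S\propto\exp\Big(\sum_{v\in S}\Xi_v\Big)\mu .
\]
The supports are disjoint, so every $\mu_S$ has $C$-Lipschitz score. The perturbation takes values in $[0,1]$, so it multiplies the Poincar\'e constant by at most $e$. One common rescaling places all the $\mu_S$ in $\PP(d,L_0)$.

The normalizing constants are equal and lie in $[1,e]$. Hence
\[
\KL(\mu_S\|\mu_{S'})\le1,\qquad\TV(\mu_S,\mu_{S'})\ge\frac{e-1}{4e}\cdot\frac{|S\triangle S'|}N .
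\]
The Gilbert--Varshamov bound gives $e^{cN}$ such sets with pairwise $|S\triangle S'|\ge N/4$. By (F5), $n^*\ge cN\ge c2^{m/2}$ whenever $\eps\le1/100$.

For the upper bound, let $q\in\PP(d,L)$ have mean of norm at most $4\sqrt d$. Integration by parts gives $\E_q|\nabla\log q|^2\le Ld$, so $\FI(q\|\gamma)\le CLd$. Apply Proposition \ref{prop:fine} with $p=\gamma\in\PL(d,1)$, and then (F4).
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:hardy}
Let $U$ have locally Lipschitz gradient, and let $s$ be smooth with $|\nabla s|=1$ on an open set $O$. Put $e=\nabla s$ and $Q=\partial_eU-\Delta s$. Then $\partial_eQ=\nabla^2U(e,e)+\|\nabla^2s\|_F^2$ almost everywhere. Every Lipschitz $f$ with compact support in $O$ satisfies
\[
\int|\nabla f|^2\exp(-U)\ge\int\Big(\frac{Q^2}4-\frac{\partial_eQ}2\Big)f^2\exp(-U).
\]
\end{lemma}

\begin{proof}
Differentiating $|\nabla s|^2=1$ gives $(\nabla^2s)e=0$ and $\partial_e\Delta s=-\|\nabla^2s\|_F^2$. This proves the identity. For the inequality, expand $\int(\partial_ef-Qf/2)^2\exp(-U)\ge0$ and integrate the cross term by parts:
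\[
\int Q\,\partial_e(f^2)\exp(-U)=\int(Q^2-\partial_eQ)f^2\exp(-U).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:well}
Even functions satisfy $\mathrm{Var}_\nu(f)\le C\cE_\nu(f)$. Odd functions satisfy $\int f^2d\nu\le Cm\,\cE_\nu(f)$.
\end{lemma}

\begin{proof}
We use Muckenhoupt's criterion \cite[Section 4.5]{bgl}. On an interval from $t_0$ to $t_1$, it states that
\[
\int(f-f(t_0))^2e^{-\phi}\le4B\int f'^2e^{-\phi},\qquad B=\sup_t\Big|\int_{t_0}^te^{\phi}\int_t^{t_1}e^{-\phi}\Big| .
\]
On $[0,2a]$ the function $\phi$ decreases, with slope at most $-1$ outside a set of length $2$. So for $t\in[0,2a]$,
\[
\int_0^te^{-\phi}\le3e^{-\phi(t)},\qquad\int_t^{2a}e^{\phi}\le3e^{\phi(t)} .
\]
For even $f$, take $t_0=2a$. Then $B\le9$ on $[0,2a]$, and $B\le C$ on the Gaussian tail $[2a,\infty)$. For odd $f$, take $t_0=0$ and $t_1=\infty$. Since $\int_0^{2a}e^\phi\le3e^{a^2}$ and $\int_0^\infty e^{-\phi}\le C$, we get $B\le Ce^{a^2}\le Cm$.
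\end{proof}

\end{document}
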